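\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\Gh}{\mathcal{G}_{\mathsf{half}}}
\newcommand{\Go}{\mathcal{G}_{0}}
\newcommand{\Tuk}{T_{\mathsf{Tukey}}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\mad}{\mathrm{mad}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{When can the Tukey median be beaten?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under total variation ($\TV$) corruptions, the Tukey median has breakdown point $1/4$ for halfspace-symmetric distributions in dimension $d\ge3$. Zhu, Jiao and Steinhardt asked for an affine-equivariant estimator that reaches $1/2$ and still has good error on this class. We show that there is none, and we determine the exact trade-off. If an affine-equivariant estimator meets the error bound of the Tukey median at corruption levels below $\alpha\le1/4$, then its breakdown point on non-degenerate symmetric distributions is at most $1/2-\alpha$. For $\alpha\le1/5$ this holds at every such distribution, including the Gaussian. We give an estimator that attains $1/2-\alpha$ with sample complexity linear in dimension. Relaxing the error bound to any finite uniform bound gains at most $1/d$.
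\end{abstract}

\tableofcontents

\section{Introduction}

The Tukey median of a distribution on $\bR^d$ is a point of maximal halfspace depth \citep{tukey}. It commutes with affine maps, and for halfspace-symmetric distributions its error is controlled by one-dimensional quantiles alone. Under additive corruptions its breakdown point on this class is $1/3$ for $d\ge2$ \citep{donoho,dg}. \citet{ct} found its maximum bias, and \citet{cgr} and \citet{ms} gave error rates for elliptical distributions. \citet{zjs} proved that under $\TV$ corruptions the breakdown point is $1/2$, $1/3$ and $1/4$ for $d=1$, $d=2$ and $d\ge3$. They reached $1/2$ with a minimum distance estimator that is not affine-equivariant, and asked whether equivariance, breakdown point $1/2$ and good finite sample error can hold together on this class.

Their extremal distribution lies in a plane, and a short argument shows that it defeats every affine-equivariant estimator (Theorem~\ref{thm.stronger}(a)). This leaves the substance of the question open. It is customary to exclude distributions that charge a hyperplane, and several classical equivariant estimators then reach $1/2$ \citep{donoho,lr,tyler,zuo}; see \citet{davies} for a general account. What they lack is an error bound for the whole symmetric class. Existing bounds, such as those of \citet{dl}, need further assumptions on the shape of the distribution.

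In this paper, we show that such a bound has a price, and we compute it. Suppose that an equivariant estimator meets the bound of the Tukey median at all corruption levels below $\alpha$. The best breakdown point it can have on non-degenerate distributions is exactly $1/2-\alpha$ under $\TV$ corruptions for $d\ge3$, and exactly $(1-\alpha)/2$ under additive corruptions for $d\ge2$ (Theorem~\ref{thm.main}). The values $1/4$ and $1/3$ in \citet[Theorem 1]{zjs} are the endpoints of these two lines. We also show that equivariant estimators admit no essentially stronger error bound, and that weaker bounds barely change the trade-off (Section~\ref{sec.other}). Table~\ref{tab} gives a summary.

The obstruction is a mirror image. The adversary reflects part of the data through a distant point. The result is close to the true distribution and also close to a symmetric distribution with two clusters, and the two distances sum to $1/2$. Robustness keeps the estimate near the original cluster. Equivariance lets us measure the error along a slightly tilted direction in which the clusters overlap, and accuracy in that direction pulls the estimate away.

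Both sides of the trade-off extend to finite samples. In particular, equivariant estimators with the classical maximal breakdown point can have constant error on \emph{uncorrupted} symmetric data for which the Tukey median has error $O(\sqrt{d/n})$.

Two earlier negative results are close in spirit. \citet{stefanski} showed that high-breakdown regression estimators can have arbitrarily low efficiency. \citet{cc} used distributions on a simplex to show that, under a covariance bound and without symmetry, equivariant mean estimators have unbounded worst-case error at level $1/(d+1)$. On the positive side, switching between an accurate estimator and a high-breakdown one is an old idea \citep{hw}, and both components of our estimator are classical. What we add is that switching on the maximal depth is exactly optimal.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Estimator & Equivariant & Quantile error bound & Breakdown point\\
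\midrule
Tukey median & yes & for $\epsilon<1/4$ & $1/4$\\
Minimum distance & no & for $\epsilon<1/2$ & $1/2$\\
Projection-depth median & yes & none for $\epsilon>1/d$ & $1/2$\\
Switching median & yes & for $\epsilon<\alpha$ & $1/2-\alpha$ (optimal)\\
\bottomrule
\end{tabular}
\caption{$\TV$ corruptions of level $\epsilon$ in dimension $d\ge3$. Error bounds refer to all halfspace-symmetric distributions, and breakdown points to the non-degenerate ones. The negative entry in the third row follows from Theorem~\ref{thm.weaker}.}
\label{tab}
\end{table}

\section{Preliminaries}

We fix notation and recall the known facts that we use. Throughout, $\|\cdot\|$ is the Euclidean norm and $e_1,\dots,e_d$ is the standard basis.

\subsection{Equivariant estimators and the Tukey median}

An estimator is a map $T$ from distributions on $\bR^d$ to $\bR^d$. It is \emph{equivariant} if $T(Ap)=AT(p)$ for every invertible affine map $A$, where $Ap$ is the image of $p$. The depth of a point $y$ and the maximal depth are
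\[
D(y,p)=\inf_{\|v\|=1}p\big(v^\top(X-y)\ge0\big),\qquad D^*(p)=\max_y D(y,p).
\]
The maximizers form a non-empty compact convex set, and $D^*(p)\ge1/(d+1)$ \citep{rr}. We let $\Tuk(p)$ be the centroid of this set within its affine hull. This is an equivariant estimator.

\subsection{Halfspace-symmetric distributions}

As in \citet{zjs}, $p^*$ is halfspace-symmetric with center $\mu^*$ if every projection $v^\top(X-\mu^*)$ has a symmetric law. By the Cram\'er--Wold theorem, this means that $X$ and $2\mu^*-X$ have the same law. We write $\Gh$ for this class. We write $\Go$ for its \emph{non-degenerate} members, those that give mass zero to every hyperplane. The decay function of $p^*$ and its inverse are
\[
h(t)=\sup_{\|v\|\le1}p^*\big(v^\top(X-\mu^*)>t\big),\qquad h^{-1}(s)=\inf\{t\ge0\mid h(t)<s\}.
\]
Symmetry gives
\begin{equation}\label{eq.h}
h(t)\le\tfrac12\,p^*(\|X-\mu^*\|>t)\qquad(t\ge0),
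\end{equation}
so $h^{-1}(s)$ is finite for $s>0$. By \citet[Lemma 1]{zjs},
\begin{equation}\label{eq.depth}
D(y,p^*)\ge s>0\quad\Longrightarrow\quad\|y-\mu^*\|\le h^{-1}(s).
\end{equation}

\subsection{Population corruption models}

A distribution $p$ is a level-$\epsilon$ \emph{additive} corruption of $p^*$ if $p\ge(1-\epsilon)p^*$ as measures. It is a level-$\epsilon$ $\TV$ corruption if $\TV(p,p^*)\le\epsilon$, or equivalently if $p$ and $p^*$ dominate a common measure of mass $1-\epsilon$. Every additive corruption is a $\TV$ corruption of the same level. A statement without a subscript $\add$ or $\TV$ applies to either model.

\subsection{Maximum bias, breakdown point and accuracy}

The maximum bias $b(T,p^*,\epsilon)$ is the supremum of $\|T(p)-\mu^*\|$ over level-$\epsilon$ corruptions $p$ of $p^*$. The breakdown points at a distribution and on a family are
\[
\epsilon^*(T,p^*)=\inf\{\epsilon\mid b(T,p^*,\epsilon)=\infty\},\qquad
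\epsilon^*(T,\mathcal G)=\inf_{p^*\in\mathcal G}\epsilon^*(T,p^*).
\]
An equivariant $T$ has $\epsilon^*(T,p^*)\le1/2$. Indeed, mix $p^*$ equally with its translate by $z$, or with its translate by $-z$. Both mixtures are level-$1/2$ additive corruptions, and the two estimates differ by $z$.

Set
\[
\lambda_{\add}(\epsilon)=\frac12-\frac{\epsilon}{1-\epsilon},\qquad \lambda_{\TV}(\epsilon)=\frac12-2\epsilon .
\]
Let $0<\alpha\le1/3$ in the additive model and $0<\alpha\le1/4$ in the $\TV$ model. We call $T$ \emph{$\alpha$-accurate} if
\begin{equation}\label{eq.acc}
b(T,p^*,\epsilon)\le h^{-1}(\lambda(\epsilon))\qquad\text{for all }p^*\in\Gh\text{ and }0\le\epsilon<\alpha .
\end{equation}
The Tukey median is $\alpha$-accurate for every $\alpha$ in these ranges \citep[Theorem 2]{zjs}.

\subsection{Notation for the constructions}

For a measure $\nu$, let $M_z\nu$ be its image under $x\mapsto z-x$. If $\nu$ has mass $1/2$, then $\nu+M_z\nu$ belongs to $\Gh$ and has center $z/2$. Let $\kappa_a$ be uniform on a small ball around $a$, with a radius that does not depend on $a$. Let $\gamma_a$ have density proportional to $\exp(-\|x-a\|/L)$, where $L$ will be large. Then
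\[
M_z\kappa_a=\kappa_{z-a},\qquad M_z\gamma_a=\gamma_{z-a},\qquad \gamma_{a+u}\le \exp(\|u\|/L)\,\gamma_a .
\]

\section{Population analysis of equivariant estimators}

Our main result gives the best breakdown point that is compatible with $\alpha$-accuracy.

\begin{theorem}\label{thm.main}
In each corruption model, the maximum over all equivariant $\alpha$-accurate estimators $T$ satisfies
\[
\max_T\epsilon^*_{\add}(T,\Go)=\begin{cases}1/2,&d=1\\(1-\alpha)/2,&d\ge2\end{cases},\qquad
\max_T\epsilon^*_{\TV}(T,\Go)=\begin{cases}1/2,&d=1\\\max(1/2-\alpha,\,1/3),&d=2\\1/2-\alpha,&d\ge3\end{cases}.
\]
If $\alpha\le1/5$, the same identities hold with $\Go$ replaced by any single $p^*\in\Go$.
\end{theorem}

Thus for $d\ge2$, an equivariant estimator that obeys \eqref{eq.acc} for some $\alpha>0$ has breakdown point strictly below $1/2$ at every $p^*\in\Go$.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
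We prove the upper bounds here. Matching estimators are given after Theorem~\ref{thm.switch}. The bound $1/2$ always holds, so let $d\ge2$, and let $T$ be equivariant and $\alpha$-accurate. Equivariance turns the bound on the norm into a bound on the depth.

\begin{lemma}\label{lem.depth}
If $p$ is a level-$\eta$ corruption of $q\in\Gh$ and $\eta<\alpha$, then $D(T(p),q)\ge\lambda(\eta)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem.depth}]
Translate the center of $q$ to $0$. Suppose that $q(v^\top X\ge s)<\lambda(\eta)$ for a unit vector $v$ and $s=v^\top T(p)$. Then $s>0$, because $\lambda(\eta)\le1/2$. By continuity from above, $q(v^\top X\ge s')<\lambda(\eta)$ for some $s'\in(0,s)$. Define
\begin{equation}\label{eq.squeeze}
A_\delta=vv^\top+\delta(I-vv^\top),\qquad\delta>0,
\end{equation}
and let $h_\delta$ be the decay function of $A_\delta q$. As $\delta\downarrow0$, the sets $\{\|A_\delta x\|>s'\}$ decrease to a subset of $\{|v^\top x|\ge s'\}$. By \eqref{eq.h} and symmetry, $h_\delta(s')<\lambda(\eta)$ for small $\delta$. Since $A_\delta p$ is a level-$\eta$ corruption of $A_\delta q$, accuracy gives $\|T(A_\delta p)\|\le s'$. But $\|T(A_\delta p)\|=\|A_\delta T(p)\|\ge s$, a contradiction.
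\end{proof}

The next lemma describes the mirror attack.

\begin{lemma}\label{lem.mirror}
Let $\eta<\alpha$. Let $H_1,\dots,H_k$ be closed halfspaces that cover $\bR^d$ and whose normals are orthogonal to $e_d$. For each $j$, let $u_j\in\bR^d$, and let $\nu_j$ be a measure of mass $1/2$ with $\nu_j(H_j)<\lambda(\eta)$. Suppose that for every $t>0$ the distribution $p_t$ is a level-$\eta$ corruption of each of
\[
q_{j,t}=\nu_j+M_{te_d+u_j}\nu_j,\qquad j=1,\dots,k .
\]
Then $\|T(p_t)\|\to\infty$ as $t\to\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem.mirror}]
Otherwise there are $B$, $j$ and a sequence $t\to\infty$ along which $\|T(p_t)\|\le B$ and $T(p_t)\in H_j$. Write $H_j=\{v^\top x\ge c\}$. For every $\delta>0$, the tilted halfspace
\[
H^\delta=\{x\mid v^\top x\ge c+\delta(x_d-B)\}
\]
contains these points $T(p_t)$. A point outside $H_j$ lies outside $H^\delta$ for all small $\delta$. So we can fix $\delta$ with $\nu_j(H^\delta)<\lambda(\eta)$. Since $v^\top e_d=0$, for each $x$ the point $te_d+u_j-x$ lies outside $H^\delta$ for all large $t$. By dominated convergence, along the sequence,
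\[
D(T(p_t),q_{j,t})\le q_{j,t}(H^\delta)\longrightarrow\nu_j(H^\delta)<\lambda(\eta).
\]
This contradicts Lemma~\ref{lem.depth}.
\end{proof}

We apply Lemma~\ref{lem.mirror} three times. In the first two applications, $p^*\in\Go$ is arbitrary, its center is moved to $0$, and $u_j=0$.

\medskip\noindent\emph{Additive corruptions of an arbitrary $p^*$.}
Let $0<\eta<\min(\alpha,1/5)$. Take $H_1=\{x_1\ge0\}$, $H_2=\{x_1\le0\}$ and $\nu_1=\nu_2=p^*/2$. Then $\nu_j(H_j)=1/4<\lambda_{\add}(\eta)$. The distribution $p_t=(1-\eta)q_{1,t}+\eta p^*$ is a level-$\eta$ corruption of $q_{1,t}=q_{2,t}$. It dominates $\frac{1+\eta}2p^*$, so it is also a level-$\frac{1-\eta}2$ corruption of $p^*$. Applying Lemma~\ref{lem.mirror} and letting $\eta$ increase gives
\begin{equation}\label{eq.addall}
\epsilon^*_{\add}(T,p^*)\le\frac{1-\min(\alpha,1/5)}2 .
\end{equation}

\medskip\noindent\emph{$\TV$ corruptions of an arbitrary $p^*$.}
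Let $0<\eta<\alpha$ and $\epsilon=1/2-\eta$. For $k\in\{2,3\}$ with $k\le d$, we construct halfspaces $H_1,\dots,H_k$ as in Lemma~\ref{lem.mirror} and measures $\omega\le\sigma\le p^*$ with
\begin{equation}\label{eq.masses}
\omega(\bR^d)=\epsilon,\qquad\sigma(\bR^d)=1-\epsilon,\qquad\omega(H_j)=\frac\epsilon k,\qquad\sigma(H_j^c)=\frac12-\frac\epsilon k .
\end{equation}
For $k=2$, use the two halfspaces above with $\omega=\epsilon p^*$ and $\sigma=(1-\epsilon)p^*$.

For $k=3$, the polar angle of $(X_1,X_2)$ has a law with no atoms that is invariant under a half turn. So three lines through the origin of the $(x_1,x_2)$-plane cut $\bR^d$ into six closed wedges of mass $1/6$ each. Color them black and white alternately. Let $\omega$ be $2\epsilon p^*$ on the black wedges and zero on the white ones. Let $\sigma$ be $p^*$ on the black wedges and $(1-2\epsilon)p^*$ on the white ones. Let $H_j$ be the union of the $j$-th black wedge and its two white neighbors. These are halfspaces, and they cover $\bR^d$. We have $\omega(H_j)=2\epsilon/6$ and $\sigma(H_j^c)=2/6+(1-2\epsilon)/6$, so \eqref{eq.masses} holds.

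In both cases put
\[
\nu_j=\omega|_{H_j}+\sigma|_{H_j^c},\qquad p_t=\sigma+M_{te_d}\omega .
\]
Then $\nu_j$ has mass $1/2$ and $\omega\le\nu_j\le\sigma$. Both $p_t$ and $p^*$ dominate $\sigma$, so $\TV(p_t,p^*)\le\epsilon$. Both $p_t$ and $q_{j,t}$ dominate $\nu_j+M_{te_d}\omega$, which has mass $1/2+\epsilon=1-\eta$. So $\TV(p_t,q_{j,t})\le\eta$. The remaining hypothesis of Lemma~\ref{lem.mirror} is $(1/2-\eta)/k<1/2-2\eta$. It reads $\eta<1/6$ for $k=2$ and $\eta<1/5$ for $k=3$. Hence
\begin{equation}\label{eq.tvall}
\epsilon^*_{\TV}(T,p^*)\le\begin{cases}1/2-\min(\alpha,1/6),&d=2\\1/2-\min(\alpha,1/5),&d\ge3\end{cases}.
\end{equation}
Bounds \eqref{eq.addall} and \eqref{eq.tvall} cover all cases with $\alpha\le1/5$, and the $\TV$ model with $d=2$.

\medskip\noindent\emph{Larger $\alpha$.}
We may now choose $p^*$. Take $k=2$ in the additive model and $k=3$ in the $\TV$ model, with $d\ge k$. Put $a_1=e_1$, $a_2=-e_1$ and $a_3=e_2$. Let $\beta_1,\dots,\beta_k$ be the barycentric coordinates of $(x_1,\dots,x_{k-1})$ with respect to $a_1,\dots,a_k$. The halfspaces $H_j=\{\beta_j\ge1/k\}$ cover $\bR^d$. Choose the radius of the balls so that $\kappa_{a_i}(H_j)=0$ for distinct $i,j\le k$.

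Fix $0<\eta<\alpha$, and write $\lambda=\lambda(\eta)>0$ and $w=(1/2-\lambda)/(k-1)$. Define
\[
\sigma=w\sum_{i=1}^k\kappa_{a_i}+\lambda\gamma_0,\qquad\nu_j=\sigma-w\kappa_{a_j},
\]
and let $u_j=a_i$ for some $i\le k$ with $i\ne j$. Then $\nu_j$ has mass $1/2$, and $\nu_j(H_j)=\lambda\gamma_0(H_j)\to\lambda/2$ as $L\to\infty$. The mirror image $M_{te_d+u_j}\nu_j$ equals $w\kappa_{te_d}+\lambda\gamma_{te_d+u_j}$, plus one more ball of mass $w$ if $k=3$. The $o(1)$ terms below refer to $L\to\infty$ and do not depend on $t$.

In the additive model, $w=\eta/(1-\eta)$. Set
\[
p^*=\frac{\sigma}{1/2+w},\qquad p_t=\frac{\sigma+w\kappa_{te_d}+\exp(1/L)\lambda\gamma_{te_d}}{Z},
\]
where the normalizing constant is $Z=1+w+o(1)=1/(1-\eta)+o(1)$. Then $p_t\ge q_{j,t}/Z$ and $p_t\ge(1/2+w)p^*/Z$. So $p_t$ is a corruption of $q_{j,t}$ of level $\eta+o(1)$, and of $p^*$ of level $(1-\eta)/2+o(1)$.

In the $\TV$ model, $w=\eta$ and $4w+2\lambda=1$. Set
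\[
p^*=\sigma+w\kappa_{-e_2}+\lambda\gamma_0,\qquad p_t=\sigma+w\kappa_{te_d}+\lambda\gamma_{te_d}.
\]
Then $\TV(p_t,q_{j,t})\le w+\lambda\TV(\gamma_0,\gamma_{u_j})=\eta+o(1)$, and $\TV(p_t,p^*)\le w+\lambda=1/2-\eta$.

In both models $p^*$ is symmetric about $0$ and has a density, so $p^*\in\Go$. For large $L$, the level $\eta'=\eta+o(1)$ satisfies $\eta'<\alpha$ and $\nu_j(H_j)<\lambda(\eta')$. Lemma~\ref{lem.mirror} then shows that $T(p_t)$ is unbounded. Letting $L\to\infty$ and then $\eta\uparrow\alpha$ completes the upper bounds.
\end{proof}

The proof also says something about the Tukey median itself. By \eqref{eq.tvall}, its $\TV$ breakdown point is at most $3/10$ at \emph{every} $p^*\in\Go$ when $d\ge3$, whereas its additive breakdown point is at least $1/3$. The gap between the two models, which \citet{zjs} exhibited at a distribution on four points, is therefore present at all non-degenerate symmetric distributions.

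We now construct the matching estimator. For $v\ne0$, let $\med_v$ be the midpoint of the interval of medians of $v^\top X$ under $p$. Let $\mad_v$ be the least $r\ge0$ with $p(|v^\top X-\med_v|\le r)\ge1/2$. The Stahel--Donoho outlyingness of $y$ is
\[
O(y,p)=\sup_{v\ne0}\frac{|v^\top y-\med_v|}{\mad_v},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. It is affine invariant. As a function of $y$ it is convex and lower semicontinuous, with bounded sublevel sets. Unless it is identically infinite, its minimizers form a non-empty compact convex set. The centroid $P(p)$ of this set is the projection-depth median \citep{tyler,zuo}. For $\tau\in[1/4,1/2)$, define the \emph{switching median}
\[
S_\tau(p)=\begin{cases}\Tuk(p),&\text{if }D^*(p)>\tau\text{ or }O(\cdot,p)\equiv\infty,\\P(p),&\text{otherwise.}\end{cases}
\]
It is equivariant and uses no knowledge of $h$.

With finite samples in mind, we analyze $S_\tau$ under the distance
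\[
\Delta(p,q)=\sup_{v,J}\big|p(v^\top X\in J)-q(v^\top X\in J)\big|\le\TV(p,q),
\]
where $J$ ranges over bounded and unbounded intervals. For $0<s\le1/2$, let $\ell(s)$ be the infimum of all $r\ge0$ such that some slab $\{|v^\top x-c|\le r\}$ with $\|v\|=1$ has $p^*$-mass at least $s$.

\begin{theorem}\label{thm.switch}
Let $p^*\in\Gh$ have center $\mu^*$ and decay function $h$, and let $\Delta(p,p^*)\le\epsilon$.
\begin{enumerate}
\item[(a)] If $\epsilon<1/2-\tau$, then $\|S_\tau(p)-\mu^*\|\le h^{-1}(1/2-2\epsilon)$.
\item[(b)] If $\epsilon<\tau$ and $p^*\in\Go$, then
\[
\|S_\tau(p)-\mu^*\|\le\max\left(h^{-1}(\tau-\epsilon),\ \frac{3\,h^{-1}(1/4-\epsilon/2)^2}{\ell(1/2-\epsilon)}\right)<\infty .
\]
\end{enumerate}
\end{theorem}

For the standard Gaussian, $h$ and $\ell$ do not depend on $d$. By equivariance, the same dimension-free bounds hold in Mahalanobis norm for every non-singular Gaussian.

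Theorem~\ref{thm.switch} supplies the lower bounds in Theorem~\ref{thm.main}. By (b), $\epsilon^*(S_\tau,p^*)\ge\tau$ for every $p^*\in\Go$ in both models. In the $\TV$ model, take $\tau=1/2-\alpha$; then (a) gives $\alpha$-accuracy. In the additive model, take $\tau=(1-\alpha)/2$. A corruption of level $\epsilon<\alpha$ has $D^*(p)\ge D(\mu^*,p)\ge(1-\epsilon)/2>\tau$. So $S_\tau(p)=\Tuk(p)$, and $S_\tau$ is again $\alpha$-accurate. The remaining values, $1/2$ for $d=1$ and $1/3$ for $d=2$, are attained by the Tukey median \citep[Theorem 1]{zjs}.

\begin{proof}[Proof of Theorem~\ref{thm.switch}]
We have $|D(y,p)-D(y,p^*)|\le\epsilon$ for all $y$. In case (a), $D^*(p)\ge D(\mu^*,p)\ge1/2-\epsilon>\tau$. The output is then the Tukey median, its depth under $p^*$ is at least $1/2-2\epsilon$, and \eqref{eq.depth} applies.

For (b), write $R=h^{-1}(1/4-\epsilon/2)$ and $\ell=\ell(1/2-\epsilon)$. We first check that $\ell>0$. If not, there are slabs $\{|v_i^\top x-c_i|\le r_i\}$ of mass at least $1/2-\epsilon$ with $r_i\to0$. The $c_i$ are bounded by tightness, so we may assume $(v_i,c_i)\to(v,c)$. A point in infinitely many of these slabs satisfies $v^\top x=c$. This hyperplane then has mass at least $1/2-\epsilon$, contradicting $p^*\in\Go$.

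Next we bound $P(p)$ by the standard argument for projection depth. Fix a unit vector $v$. For $t>R$,
\[
p\big(|v^\top(X-\mu^*)|\le t\big)\ge1-2h(t)-\epsilon>1/2 .
\]
Hence $|\med_v-v^\top\mu^*|\le R$ and $\mad_v\le2R$. The same slab has $p^*$-mass above $1/2$, so $\ell\le R$. The slab $\{|v^\top x-\med_v|\le\mad_v\}$ has $p^*$-mass at least $1/2-\epsilon$, so $\mad_v\ge\ell$. It follows that $O(\mu^*,p)\le R/\ell$. Thus $P(p)$ is defined, $O(P(p),p)\le R/\ell$, and
\[
|v^\top(P(p)-\mu^*)|\le\frac R\ell\,\mad_v+R\le\frac{3R^2}\ell .
\]
This proves (b) when $D^*(p)\le\tau$. When $D^*(p)>\tau$, the output has depth at least $\tau-\epsilon$ under $p^*$, and \eqref{eq.depth} applies.
\end{proof}

\section{Finite sample analysis of equivariant estimators}

We use the two sampling models of \citet{zjs}. An \emph{oblivious} adversary chooses $p$ with $\TV(p,p^*)\le\epsilon$, and we observe $n$ independent draws from $p$. An \emph{adaptive} adversary sees $n$ independent draws from $p^*$ and replaces some of them, their number being stochastically dominated by $\mathsf{Bin}(n,\epsilon)$. Let $\hat p_n$ be the observed empirical distribution.

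\begin{theorem}\label{thm.finite}
There is a universal constant $C$ such that the following holds. Let $p^*\in\Gh$, $\delta\in(0,1)$ and
\[
\tilde\epsilon=\epsilon+C\sqrt{\frac{d+\log(1/\delta)}n}.
\]
Under either adversary, with probability at least $1-\delta$, both parts of Theorem~\ref{thm.switch} hold for $S_\tau(\hat p_n)$ with $\tilde\epsilon$ in place of $\epsilon$.
\end{theorem}

\begin{proof}
Halfspaces have VC dimension $d+1$, and a slab is a difference of two nested halfspaces. Let $\hat q_n$ be the empirical distribution of $n$ independent draws from any $q$. The VC and bounded difference inequalities \citep{devroye} give $\Delta(\hat q_n,q)\le C'\sqrt{(d+\log(2/\delta))/n}$ with probability at least $1-\delta/2$. For the oblivious adversary, apply this with $q=p$. For the adaptive adversary, apply it with $q=p^*$. By Hoeffding's inequality, the replaced fraction is at most $\epsilon+\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta/2$. In both cases the triangle inequality gives $\Delta(\hat p_n,p^*)\le\tilde\epsilon$, and Theorem~\ref{thm.switch} applies.
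\end{proof}

The converse holds for estimators that are defined only on samples of size $n$. Say that $T_n:(\bR^d)^n\to\bR^d$ \emph{tolerates $m$ replacements} if, for Lebesgue-almost every sample, it stays bounded as any $m$ of the points are replaced.

\begin{theorem}\label{thm.finitelower}
Let $d\ge2$ and $0\le\epsilon<1/2$. Let $T_n$ be measurable and equivariant, and suppose that it tolerates $m$ replacements. Then there are $p^*\in\Go$ with
\begin{equation}\label{eq.nice}
h^{-1}(1/2-s)\le2s+1/n\qquad(0\le s<1/2)
\end{equation}
and an oblivious corruption of level $\epsilon$ under which
\[
\bP\big(\|T_n-\mu^*\|\ge1/3\big)\ge\tfrac13\,\bP\big(\min(N,n-N)\le m\big),\qquad N\sim\mathsf{Bin}(n,1/2-\epsilon).
\]
\end{theorem}

\begin{proof}
Let $Z$ be uniform on $[-1,1]^d$, and let $\xi$ be an independent sign with $\bP(\xi=-1)=1/2-\epsilon$. For an integer $t\ge1$, take $n$ independent copies $X^{(i)}=Z^{(i)}+t\xi^{(i)}e_2$ of $X=Z+t\xi e_2$. Let $Y^t$ be the value of $T_n$ on this sample. Let $E$ be the event that some sign $\xi_0$ is shared by at least $n-m$ of the $\xi^{(i)}$. Then $\bP(E)=\bP(\min(N,n-N)\le m)$.

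On $E$, the sample $(X^{(i)}-t\xi_0e_2)_i$ differs from $(Z^{(i)})_i$ in at most $m$ points. So, almost surely on $E$, the vector $Y^t-t\xi_0e_2$ stays bounded as $t\to\infty$. By Fatou's lemma we can fix $t\ge2n\sqrt d$ with
\[
\bP\big(|Y^t_2|\ge2t/3\big)\ge\tfrac23\,\bP(E).
\]
Consider the two invertible linear maps
\[
A_\pm x=\Big(\frac{x_1\pm x_2/t}2,\ \frac{x_2}{t^2},\ \frac{x_3}t,\dots,\frac{x_d}t\Big).
\]
The first coordinates of $A_+Y^t$ and $A_-Y^t$ differ by $Y_2^t/t$. Hence one of the two maps, call it $A$, satisfies $\bP(\|AY^t\|\ge1/3)\ge\bP(E)/3$. By equivariance, $AY^t$ is the value of $T_n$ on $n$ independent draws from the law $p$ of $AX$.

Let $p^*$ be the law of $AX$ when $\xi$ is a fair sign. Then $p^*\in\Go$, $\mu^*=0$ and $\TV(p,p^*)\le\epsilon$. The vector $AX$ is within $2\sqrt d/t\le1/n$ of $Ue_1$, where $U=(Z_1\pm\xi)/2$. For a fair sign, $U$ is uniform on $[-1,1]$. So \eqref{eq.h} gives $h(r)\le\frac12\bP(|U|>r-1/n)$, which implies \eqref{eq.nice}.
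\end{proof}

Under \eqref{eq.nice}, the Tukey median has error at most $4\tilde\epsilon+1/n$ with probability $1-\delta$, provided $\tilde\epsilon<1/4$ \citep[Theorem 3]{zjs}. We draw two consequences.

First take $\epsilon=0$. If $m\ge n/2-o(\sqrt n)$, then $T_n$ errs by at least $1/3$ with probability $1/3-o(1)$ on uncorrupted data. When $n/d^2\to\infty$, this applies to every equivariant estimator with the classical breakdown point $\lfloor(n-d+1)/2\rfloor/n$, such as suitably tuned minimum volume ellipsoid and S-estimators \citep{lr}. The bad distribution depends on $n$, so the failure is one of uniform consistency.

Second, the threshold in Theorem~\ref{thm.finite} is sharp. Let $\tau=1/2-\alpha$ and $n>d/\alpha$. Then $S_\tau$ tolerates $m=\lfloor\tau n\rfloor$ replacements, as we now check for samples in general position. A point of depth above $\tau$ lies in the convex hull of the original sample. The original points keep a majority, so $\med_v$ and $\mad_v$ stay bounded over unit vectors $v$. A slab holding half of the data holds at least $n/2-m>d$ original points, so $\mad_v$ is bounded away from zero. Thus $P$ stays bounded, as in the proof of Theorem~\ref{thm.switch}. Under \eqref{eq.nice}, $S_\tau$ has error at most $4\tilde\epsilon+1/n$ as long as $\tilde\epsilon<\alpha$. Once $\epsilon>\alpha$, Theorem~\ref{thm.finitelower} and Hoeffding's inequality show that every equivariant estimator with the same tolerance can err by $1/3$, with probability at least $(1-\exp(-2n(\epsilon-\alpha)^2))/3$.

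\section{Stronger and weaker error bounds}\label{sec.other}

So far, good error has meant the bound \eqref{eq.acc}. We now show that the conclusions do not hinge on this choice. First, no equivariant estimator improves the quantile level $\lambda(\epsilon)$, even at the cost of a factor depending on $d$ and $\epsilon$. Part (a) below is a simple case of the argument. It uses the simplex examples of \citet{zjs} and explains why we measure breakdown on $\Go$.

\begin{theorem}\label{thm.stronger}
Let $T$ be any equivariant estimator.
\begin{enumerate}
\item[(a)] $\epsilon^*_{\add}(T,\Gh)\le1/3$ for $d\ge2$, and $\epsilon^*_{\TV}(T,\Gh)\le1/4$ for $d\ge3$.
\item[(b)] In the same dimensions, let $0<\lambda(\epsilon)<s<1/2$ and $K<\infty$. Then some $p^*\in\Go$ has $b(T,p^*,\epsilon)>K\,h^{-1}(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $k=2$ in the additive model and $k=3$ in the $\TV$ model. Let $\pi$ be uniform on the vertices $a_0,\dots,a_k$ of a regular simplex in $\bR^k\times\{0\}$ with centroid $0$. The symmetries of the simplex and the sign changes of the last $d-k$ coordinates generate a group of orthogonal maps whose only common fixed point is $0$. So $T(p)=0$ for every $p$ that is invariant under this group.

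Let $\pi^*$ be uniform on $\{a_1,a_2\}$ if $k=2$, and on $\{a_1,a_2,a_3,a_1+a_2-a_3\}$ if $k=3$. It is symmetric about $c=(a_1+a_2)/2$, and $\pi$ is a level-$\frac1{k+1}$ corruption of it. It is supported on the hyperplane $F$ that passes through $a_1,\dots,a_k$ and is parallel to the last $d-k$ axes. Scale the simplex so that $F$ is at distance $1$ from $0$. For $t\ge1$, let $A_t$ fix $F$ pointwise and stretch the normal direction by $t$. Then
\begin{equation}\label{eq.far}
\|T(A_tp)-c\|\ge t\qquad\text{for every invariant }p .
\end{equation}
Since $A_t\pi^*=\pi^*$, taking $p=\pi$ proves (a).

For (b), choose $w$ with $1-2s<w<1-2\lambda(\epsilon)$. Let $\pi_t$ and $\pi_t^*$ be the convolutions of $\pi$ and $\pi^*$ with the uniform distribution on the centered ball of radius $1/t$. Put $q_t=w\pi_t^*+(1-w)\gamma_c\in\Go$, and define the invariant distribution
\[
p_t=\begin{cases}w\pi_t+(1-w)\gamma_0,&\text{in the $\TV$ model},\\[2pt]
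Z^{-1}\big(\tfrac32w\pi_t+(1-w)\exp(\|c\|/L)\gamma_0\big),&\text{in the additive model},\end{cases}
\]
where $Z$ normalizes. Let $L\to\infty$. In the first case $\TV(p_t,q_t)\le w/4+o(1)$, and $w/4<\epsilon$. In the second case $p_t\ge q_t/Z$, and $Z\to1+w/2<1/(1-\epsilon)$. So we can fix $L$ such that $p_t$ is a level-$\epsilon$ corruption of $q_t$ for all $t$.

Let $p^*=A_tq_t$, which has center $c$. It has mass at least $w$ within distance $1$ of the support of $\pi^*$, and hence in a ball around $c$ whose radius $R$ does not depend on $t$. By \eqref{eq.h}, $h(R)\le(1-w)/2<s$, so $h^{-1}(s)\le R$. By \eqref{eq.far}, $b(T,p^*,\epsilon)\ge t$. Take $t>KR$.
\end{proof}

In the other direction, we could ask only for bounded error on bounded distributions. Let $K(T,\epsilon)$ be the supremum of $b_{\TV}(T,p^*,\epsilon)$ over all $p^*\in\Gh$ that are supported in the unit ball around their center. Define the \emph{uniform breakdown point}
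\[
\epsilon^{\mathsf{unif}}(T)=\inf\{\epsilon\mid K(T,\epsilon)=\infty\}.
\]
Any bound $b_{\TV}(T,p^*,\epsilon)\le K h^{-1}(s)$ on $\Gh$, with $K<\infty$ and $s>0$ depending arbitrarily on $d$ and $\epsilon$, implies $\epsilon^{\mathsf{unif}}(T)\ge\epsilon$.

\begin{theorem}\label{thm.weaker}
For $d\ge2$, with the supremum taken over all equivariant estimators,
\[
\frac12+\frac1{2d+2}\ \le\ \sup_T\Big(\epsilon^{\mathsf{unif}}(T)+\epsilon^*_{\TV}(T,\Go)\Big)\ \le\ \frac12+\frac1d .
\]
\end{theorem}

By Theorem~\ref{thm.switch}, every $S_\tau$ makes this sum at least $1/2$, so it is within $1/d$ of optimal. An equivariant estimator with breakdown point $1/2$ on $\Go$ has unbounded worst-case error on symmetric distributions in the unit ball at every level above $1/d$.

\begin{proof}
We start with the upper bound. Since $\epsilon^*_{\TV}(T,\Go)\le1/2$, it suffices to show the following: if $1/d<\eta<\epsilon^{\mathsf{unif}}(T)$, then $\epsilon^*_{\TV}(T,\Go)\le\epsilon$, where $\epsilon=1/2+1/d-\eta$. Here $\eta<1/2$, so $0<\epsilon<1/2$. Put $K=\max(1,K(T,\eta))<\infty$.

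Let $q\in\Gh$ have compact support and center $c$. Let $f(x)=g^\top(x-c)$ with $g\ne0$, and suppose that $|f|\le r$ on the support of $q$. Then
\begin{equation}\label{eq.slab}
\TV(p,q)\le\eta\quad\Longrightarrow\quad|f(T(p))|\le Kr .
\end{equation}
To see this, take $r'>r$ and use \eqref{eq.squeeze} with $v=g/\|g\|$. For small $\delta$, the map $x\mapsto\|g\|A_\delta(x-c)/r'$ sends the support of $q$ into the unit ball. It sends $T(p)$ to a point of norm at least $|f(T(p))|/r'$, and this norm is at most $K$ by equivariance.

Let $a_1,\dots,a_d$ be the vertices of a simplex in $\bR^{d-1}\times\{0\}$ with centroid $0$. Let $\beta_1,\dots,\beta_d$ be the corresponding barycentric coordinates of $(x_1,\dots,x_{d-1})$. Put $\theta=1/(4dK)$. Choose the radius of the balls so that on the support of $\kappa_{a_i}$ we have $|x_d|\le\theta$ and $|\beta_j|\le\theta$ for $j\ne i$. For $t\ge1$ define
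\[
\nu=\frac1{2d}\sum_{i=1}^d\kappa_{a_i},\qquad p^*=\nu+M_0\nu,\qquad q_t=\nu+M_{2te_d}\nu,\qquad p_t=(1-2\epsilon)p^*+2\epsilon q_t .
\]
Then $p^*\in\Go$ and $\TV(p^*,q_t)\le1/2$. Hence $\TV(p_t,p^*)\le\epsilon$ and $\TV(p_t,q_t)\le1/2-\epsilon$.

Obtain $q_{j,t}$ from $q_t$ by deleting the $j$-th ball and its mirror image and renormalizing. It is symmetric about $te_d$, and $\TV(p_t,q_{j,t})\le1/2-\epsilon+1/d=\eta$. The affine function $f_j(x)=\beta_j(x)-x_d/(dt)$ vanishes at $te_d$. It satisfies $|f_j|\le2\theta$ on the balls around $a_i$ with $i\ne j$, and therefore also on their mirror images. Since $\sum_jf_j(x)=1-x_d/t$, summing \eqref{eq.slab} over $j$ gives
\[
\big|1-T(p_t)_d/t\big|\le2dK\theta=1/2 .
\]
Thus $\|T(p_t)\|\ge t/2$. As $p^*$ does not depend on $t$, we get $b_{\TV}(T,p^*,\epsilon)=\infty$.

For the lower bound, put $s=1/(2d+2)$. Let $T(p)$ be the centroid of the minimizers of $O(\cdot,p)$ on the non-empty compact convex set $\{y\mid D(y,p)\ge s\}$. This estimator is equivariant. At levels $\epsilon<s$ its output has positive depth under $p^*$, so \eqref{eq.depth} gives $\epsilon^{\mathsf{unif}}(T)\ge s$.

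Now let $p^*\in\Go$ and $\TV(p,p^*)\le\epsilon<1/2$. The two distributions dominate a common measure of mass above $1/2$. A deepest point $y$ of that measure has depth at least $s$ under both. So $y$ is feasible and $\|y-\mu^*\|\le h^{-1}(s)$. With $R$ and $\ell$ as in the proof of Theorem~\ref{thm.switch}, whose bounds on $\med_v$ and $\mad_v$ hold for all $\epsilon<1/2$, we get $O(T(p),p)\le O(y,p)\le(R+h^{-1}(s))/\ell$. Hence $\|T(p)-\mu^*\|\le R+2R(R+h^{-1}(s))/\ell$, and $\epsilon^*_{\TV}(T,\Go)=1/2$.
\end{proof}

\section{Open Problems}

For $\alpha>1/5$ and $d\ge3$, Theorem~\ref{thm.main} gives the optimal breakdown point on the family $\Go$, but not at each of its members. A concrete case is the $\TV$ breakdown point of the Tukey median at the Gaussian, which we can only place in $[1/4,3/10]$.

On uncorrupted data, $S_\tau$ can be tuned to keep the error bound of the Tukey median while tolerating $n/2-O(\sqrt{dn})$ replacements. Theorem~\ref{thm.finitelower} rules out $n/2-o(\sqrt n)$. We do not know the correct dependence on $d$.

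\end{document}
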